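\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\qedsymbol}{$\blacksquare$}

\def\Tr{\mathrm{Tr}}
\def\rT{{\rm T}}
\def\re{{\rm e}}
\def\rd{{\rm d}}
\def\ad{\mathrm{ad}}
\def\wt{\widetilde}
\def\wh{\widehat}
\def\ox{\otimes}
\def\bE{\mathbf{E}}
\def\bD{\mathbf{D}}
\def\bP{\mathbf{P}}
\def\bQ{\mathbf{Q}}
\def\bW{\mathbf{W}}
\def\sA{\mathsf{A}}
\def\sB{\mathsf{B}}
\def\sC{\mathsf{C}}
\def\sD{\mathsf{D}}
\def\sE{\mathsf{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}
\def\fH{\mathfrak{H}}

\begin{document}

\title{Robust Recursive Risk-sensitive Criteria for Quantum Stochastic Systems: a Finite-level Characterisation and a Linear Separation Theorem}
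\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a quantum risk-sensitive criterion can have both an information state, as the time-ordered exponential cost does, and a relative entropy performance guarantee, as the quadratic-exponential functional does. For finite-level systems in discrete time with faithful states, we consider all criteria whose information state absorbs the cost through a homogeneous update that is classical on commuting matrices. Such a criterion gives the guarantee for all plants and feedback laws if and only if it never underestimates the nominal mean cost. This happens exactly when the logarithm of its update dominates that of the Gibbs update $\sigma\mapsto\exp(\ln\sigma+\theta\psi)$. The time-ordered cost fails this test. It also has a finite growth rate for an unstable three-mode oscillator with a positive definite weight, and its Riccati controller can fail to stabilise. For open quantum harmonic oscillators with a faithful Gaussian initial state, the Gibbs update leads to a continuous-time criterion which gives the guarantee for all continuous measurement-based controls of linear growth. With a positive definite control weight, it is minimised by a linear controller of the plant order. These two results require Riccati-type equations to be solvable, as they are for small risk parameters. The guarantee is an upper bound and is not claimed to be the exact worst-case cost.
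\end{abstract}

\section{Introduction}

Open quantum harmonic oscillators (OQHOs) are described by linear quantum stochastic differential equations (QSDEs) of the Hudson-Parthasarathy calculus \cite{HP,JNP}. When an output field is monitored and the record is fed back, minimisation of a mean square cost leads to the quantum linear quadratic Gaussian (LQG) controller \cite{EB}. That design presumes an exact knowledge of the noise statistics.

Classical risk-sensitive control relaxes this presumption by combining two properties in one cost functional. The exponential-of-integral cost has an information state, so that its linear Gaussian version is minimised through two Riccati equations \cite{BV,W}. It also bounds the mean value of the integral under any other noise distribution, at the price of a relative entropy term \cite{DJP,PJD}.

In the quantum case, these properties have been divided between two functionals. The criterion of James \cite{J04,J05} is the mean square of a time-ordered exponential (TOE). It has an information state and a Riccati solution for linear systems \cite{DDJW,Y06}. However, the entropy inequality of \cite{YB}, applied to this criterion, controls the logarithm of the squared modulus of the TOE, which is not the additive cost. The quadratic-exponential functional (QEF) \cite{VPJ18a} does bound the additive cost \cite{VPJ18b}. Its state-space computation involves an infinite cascade of systems \cite{VP22}, and its minimisation has been approached through optimality conditions for linear controllers \cite{VJP}. Vladimirov, Petersen and James \cite{VPJ19} connected the two functionals by a Lie-algebraic correspondence, with the aim of carrying robustness and information state techniques from one to the other.

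The present paper determines when the two properties can be combined. We first consider finite-level systems with faithful states and the homogeneous information state recursions of \cite{J04} which are classical on commuting matrices. In this class, the relative entropy guarantee turns out to be equivalent to Jensen's inequality for the nominal model. Either of them singles out the Gibbs update $\exp(\ln\sigma+\theta\psi)$ as the one with the least logarithm (Theorem~\ref{th:char}). The TOE-based criterion has neither property, and for OQHOs it does not even certify stability (Theorem~\ref{th:toe}). We then use the Gibbs update to construct a continuous-time criterion for OQHOs with a faithful Gaussian initial state. Subject to solvability of two Riccati-type equations, it gives the guarantee for all continuous controls of linear growth (Theorem~\ref{th:rob}) and, for a positive definite control weight, has a finite-dimensional optimal controller (Theorem~\ref{th:opt}).

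The Gibbs update itself is well known. It gives the worst-case state in static relative entropy problems \cite{OP,RB}. It is also the matrix exponentiated gradient step of online learning \cite{TRW}, where relative entropy serves as a potential and such steps are interlaced with contractive dynamics \cite{CHL,HW}. Our sufficiency arguments adapt this potential method to feedback and entangled disturbances; see also the dual form of data processing in \cite{BSW}. The converse is similar in spirit to the classical rigidity of entropic risk \cite{KuS}, though its hypotheses and proof are different. To our knowledge, the characterisation, the continuous-time criterion with its guarantee and controller, and the counterexample are new.

The material is arranged as follows.
Section~\ref{sec:OQHO} describes the controlled oscillators.
Section~\ref{sec:funs} recalls the two cost functionals and specifies the uncertainty.
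Section~\ref{sec:class} characterises the robust recursive criteria for finite-level systems.
Section~\ref{sec:gauss} computes the Gibbs update of Gaussian states.
Section~\ref{sec:rob} proves the continuous-time guarantee.
Section~\ref{sec:opt} obtains the optimal controller.
Section~\ref{sec:toe} gives the counterexample for the TOE-based cost.
Section~\ref{sec:conc} summarises the results and their limitations.

\section{Open quantum harmonic oscillators with feedback}
\label{sec:OQHO}

Let $X$ be a vector of $n$ self-adjoint plant variables with the canonical commutation relations (CCRs) $[X,X^\rT]=2i\Theta$, where $\Theta$ is real, antisymmetric and nonsingular. The initial variables act irreducibly on a Hilbert space $\fH_0$. The plant and its $p$-dimensional measured output obey
\begin{equation}
\label{plant}
\rd X=(\sA X+\sE U)\rd t+\sB\rd W,\qquad
\rd Y=\sC X\rd t+\sD\rd W,\qquad Y(0)=0.
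\end{equation}
Here, $U$ is a classical control. The vector $W$ consists of $m$ quantum Wiener processes on a Fock space, with the Ito matrix $\Omega:=I_m+iJ$, where $J$ is real, antisymmetric and orthogonal. The real matrices in (\ref{plant}) satisfy the physical realizability, nondemolition and normalisation conditions
\begin{equation}
\label{PR}
\sA\Theta+\Theta\sA^\rT+\sB J\sB^\rT=0,\quad
\Theta\sC^\rT+\sB J\sD^\rT=0,\quad
\sD J\sD^\rT=0,\quad \sD\sD^\rT=I_p.
\end{equation}
The nominal state is $\rho:=\rho_0\ox\upsilon$, where $\upsilon$ is the vacuum. Thermal noise and inefficient detection are included by using additional field channels. The state $\rho_0$ is Gaussian, with mean $\mu_0$ and real covariance matrix $P_0$ in the set
\[
\cP:=\{P=P^\rT\in\mathbb{R}^{n\times n}:\ P+i\Theta\succ0\},
\]
which corresponds to faithful Gaussian states.

Let $X^0$, $Y^0$ solve (\ref{plant}) with $U=0$. Denote by $\cN_t$ the von Neumann algebra generated by the Weyl operators of $X^0(t)$ and $Y^0(s)$, $s\leq t$. These variables are obtained from $X(0)$ and $\sD W(s)$ by a common unitary transformation. Hence, $\cN_t$ is isomorphic to $\mathcal{B}(\fH_0)\ox L^\infty(\bW)$, where $\bW$ is the Wiener measure for records on $[0,t]$. A normal state on $\cN_t$ is therefore a law of the record, absolutely continuous with respect to $\bW$, together with a conditional density operator on $\fH_0$.

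Fix a horizon $T>0$ and put $\|Y^0\|_t:=\max_{s\leq t}|Y^0(s)|$. A control is called \emph{admissible} if it is a measurable nonanticipative functional of the path $Y^0$, is continuous in time, and has linear growth:
\begin{equation}
\label{growth}
|U(t)|\leq c(1+\|Y^0\|_t),\qquad 0\leq t\leq T,
\end{equation}
for a constant $c$. Then
\begin{equation}
\label{shift}
X=X^0+x,\qquad \rd Y=\rd Y^0+\sC x\rd t,\qquad
x(t):=\int_0^t\re^{(t-s)\sA}\sE U(s)\rd s.
\end{equation}
This class contains the continuous causal feedback laws which are Lipschitz in the record $Y$, including nonlinear ones. For real matrices $S$, $V$, the cost is specified by
\begin{equation}
\label{cost}
\varphi(T):=\int_0^T\psi(t)\rd t,\qquad
\psi:=\tfrac12Z^\rT Z,\qquad
Z:=SX+VU=SX^0+v,
\end{equation}
where $v:=Sx+VU$. We write $\Pi:=S^\rT S$. The mean value of $\varphi(T)$ in any state is understood as the integral of the mean value of $\psi(t)$.

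\section{Risk-sensitive cost functionals and state uncertainty}
\label{sec:funs}

Let $\bE$ denote the nominal expectation, and let $\theta>0$. The TOE-based cost and the QEF are
\begin{equation}
\label{EXi}
E_\theta(T):=\lim_{\ell\to\infty}\bE(R_\ell^\dagger R_\ell),\qquad
\Xi_\theta(T):=\bE\re^{\theta\varphi(T)}.
\end{equation}
The TOE is understood here as a product integral, so that
$R_\ell:=\re^{\theta h\psi(t_{\ell-1})/2}\cdots\re^{\theta h\psi(t_0)/2}$, with $h:=T/\ell$ and $t_k:=kh$.

The actual system-field density operator $\wt\rho$, with the expectation $\wt\bE$, may be non-Gaussian and entangled across time. It is compared with $\rho$ through the quantum relative entropy. For matrices, $\bD(r\|s):=\Tr(r(\ln r-\ln s))$, with the value $+\infty$ unless the support of $r$ lies in that of $s$. For normal states on von Neumann algebras, we use Araki's extension and the following properties \cite[Chapter~5]{OP}.
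\begin{itemize}
\item[(E1)] $\bD$ does not increase under channels, in particular under restriction to a subalgebra. It is lower semicontinuous with respect to norm convergence of states.
\item[(E2)] If $r$ is a state on a tensor product, with the first marginal $r_1$, then
$\bD(r\|\nu\ox\omega)=\bD(r_1\|\nu)+\bD(r\|r_1\ox\omega)$.
\item[(E3)] For two states on $\cN_t$ with record laws $\bP_1$, $\bP_2$ and conditional states $r$, $s$, the relative entropy equals $\bD(\bP_1\|\bP_2)+\bE_{\bP_1}\bD(r\|s)$.
\item[(E4)] For probability measures and $f\geq0$, one has $\bE_{\bP_1}f\leq\bD(\bP_1\|\bP_2)+\ln\bE_{\bP_2}\re^f$.
\end{itemize}

Let $\cF_t$ be generated by the Weyl operators of the increments of $\sB W$, $\sD W$ on $[t,T]$. The algebras
\[
\cM_t:=\cN_t\ox\cF_t
\]
decrease with $t$, because the future of $X^0$, $Y^0$ is a linear function of their present values and these increments. We measure the uncertainty by
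\begin{equation}
\label{DT}
\bD_T:=\bD(\wt\rho|_{\cM_0}\,\|\,\rho|_{\cM_0})\leq\bD(\wt\rho\|\rho).
\end{equation}
The restriction to $\cM_0$ matters (cf.\ \cite{VPJ21}). Since the vacuum is pure, any change of the field state makes $\bD(\wt\rho\|\rho)$ infinite. The restricted vacuum is mixed when, for example, the noise is thermal.

The robustness property of the QEF \cite{VPJ18b} reads $\theta\wt\bE\varphi(T)\leq\ln\Xi_\theta(T)+\bD(\wt\rho\|\rho)$. We look for recursive criteria which can replace $\Xi_\theta$ in this inequality.

\section{A class of recursive criteria for finite-level systems}
\label{sec:class}

In this section, the plant is a $d$-level system in discrete time, as in \cite{J04}. At step $k=0,\ldots,\ell-1$, the controller selects $u_k$ from a finite set as a function of the past outcomes $y_1,\ldots,y_k$. A cost $\psi_k(u_k)\succeq0$ is incurred, and the plant then interacts with a new finite-dimensional probe. The interaction and measurement are described by completely positive maps $\Phi_{u,y}$ from plant-probe operators to plant operators. Their sum over the finite set of outcomes $y$ preserves the trace.

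The nominal state of the plant and probes is $\rho:=\rho_0\ox\omega^{\ox\ell}$, while the actual state $\wt\rho$ is arbitrary. The unnormalised conditional state of the plant and the unused probes evolves as
\[
r_0:=\wt\rho,\qquad r_{k+1}:=(\Phi_{u_k,y_{k+1}}\ox\mathrm{id})(r_k).
\]
The mean additive cost is
\[
\wt\bE\varphi:=\sum_{k=0}^{\ell-1}\wt\bE\psi_k,\qquad
\wt\bE\psi_k:=\sum_{y_1,\ldots,y_k}\Tr\big(r_k(\psi_k(u_k)\ox I)\big).
\]
We call the plant \emph{faithful} if $\rho_0\succ0$ and $\Phi_{u,y}(I\ox\omega)\succ0$ for all $u$, $y$. The \emph{static} plant has no probes, a single outcome and the identity dynamics.

By a \emph{tilt} we mean any map which assigns a matrix $\cT(\sigma,\psi)\succ0$ to matrices $\sigma\succ0$, $\psi\succeq0$ and satisfies
\begin{equation}
\label{tilt}
\cT(c\sigma,\psi)=c\cT(\sigma,\psi)\ \ \text{for } c>0,\qquad
\cT(\sigma,\psi)=\sigma\re^{\psi}\ \ \text{if } [\sigma,\psi]=0.
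\end{equation}
No linearity or continuity is required. The first condition is the homogeneity of the operator-valued costs in \cite[Section~IV]{J04}. The second, which is not imposed there, says that classical problems receive the classical criterion. For a faithful plant, a tilt defines an information state and a criterion by
\begin{equation}
\label{rec}
\sigma_0:=\rho_0,\qquad
\sigma_{k+1}:=\Phi_{u_k,y_{k+1}}\big(\cT(\sigma_k,\theta\psi_k(u_k))\ox\omega\big),\qquad
\Gamma:=\sum_{y_1,\ldots,y_\ell}\Tr\,\sigma_\ell.
\end{equation}
By backward induction, as in \cite{J04}, the minimum of $\Gamma$ over controllers is $f_0(\rho_0)$, where $f_\ell:=\Tr$ and
\[
f_k(\sigma):=\min_u\sum_yf_{k+1}\big(\Phi_{u,y}(\cT(\sigma,\theta\psi_k(u))\ox\omega)\big).
\]
It is attained by feeding back $\sigma_k$. The TOE-based criterion corresponds to $\cT(\sigma,\psi)=\re^{\psi/2}\sigma\re^{\psi/2}$. Another choice is the \emph{Gibbs tilt}
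\begin{equation}
\label{gibbs}
\cG(\sigma,\psi):=\re^{\ln\sigma+\psi}.
\end{equation}

\begin{theorem}
\label{th:char}
For a tilt $\cT$ on $d\times d$ matrices and any $\theta>0$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] Jensen's inequality $\theta\bE\varphi\leq\ln\Gamma$ holds for the static plant with $\ell=5$, for all $\rho_0\succ0$ and all costs.
\item[\rm(b)] $\ln\cT(\sigma,\psi)\succeq\ln\sigma+\psi$ for all $\sigma\succ0$ and $\psi\succeq0$.
\item[\rm(c)] For all faithful $d$-level plants, horizons, costs, controllers and actual states,
\begin{equation}
\label{robdisc}
\theta\wt\bE\varphi\leq\ln\Gamma+\bD(\wt\rho\|\rho).
\end{equation}
\end{itemize}
If they fail, then there are $\rho_0\succ0$, $\delta>0$ and a $5$-periodic sequence of costs for the static plant such that $\theta\bE\varphi-\ln\Gamma=\delta\ell$ whenever $\ell$ is a multiple of $5$.
\end{theorem}

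\begin{proof}
Letting $\wt\rho=\rho$ shows that (c) implies (a).

To derive (b) from (a), fix $\sigma$, $\psi$ and put $\tau:=\cT(\sigma,\psi)$. We close the transition from $\sigma$ to $\tau$ into a loop by four commuting steps. For any density matrix $\rho_0\succ0$, let
\[
(\theta\psi_0,\ldots,\theta\psi_4):=(cI-\ln\rho_0,\ \ cI+\ln\sigma,\ \ \psi,\ \ cI-\ln\tau,\ \ cI+\ln\rho_0),
\]
where $c$ is large enough for these matrices to be positive semi-definite. By (\ref{tilt}),
\[
(\sigma_1,\ldots,\sigma_5)=(\re^cI,\ \ \re^{2c}\sigma,\ \ \re^{2c}\tau,\ \ \re^{3c}I,\ \ \re^{4c}\rho_0).
\]
Hence, $\ln\Gamma=4c$. The state of the static plant remains $\rho_0$, so that
\begin{equation}
\label{gap}
\ln\Gamma-\theta\bE\varphi=\Tr\big(\rho_0(\ln\tau-\ln\sigma-\psi)\big).
\end{equation}
Since $\rho_0\succ0$ is arbitrary, (a) implies (b). If (b) fails, then (\ref{gap}) is negative for some $\sigma$, $\psi$, $\rho_0$. Repetition of the loop then proves the last assertion.

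Now assume (b), and let $\bD(\wt\rho\|\rho)$ be finite. Put
\[
\delta_k:=\sum_{y_1,\ldots,y_k}\bD\big(r_k\,\|\,\sigma_k\ox\omega^{\ox(\ell-k)}\big),
\]
so that $\delta_0=\bD(\wt\rho\|\rho)$. By (b), replacing each $\sigma_k$ with $\cT(\sigma_k,\theta\psi_k(u_k))$ lowers this sum by at least $\theta\wt\bE\psi_k$. For each record, we then apply the channel $\bigoplus_y\Phi_{u_k,y}\ox\mathrm{id}$ to both arguments. Monotonicity (E1) extends to unnormalised matrices by scaling and gives
\[
\delta_{k+1}\leq\delta_k-\theta\wt\bE\psi_k.
\]
Monotonicity under the total trace gives $\delta_\ell\geq-\ln\Gamma$. Summation over $k$ yields (\ref{robdisc}).
\end{proof}

Thus, every robust criterion in this class is the Gibbs criterion for an inflated, state-dependent running cost. In the limit of small steps, the inflation is excluded as soon as the criterion has the correct risk-neutral limit.

\begin{corollary}
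\label{cor:unique}
Suppose a tilt satisfies {\rm(a)--(c)}, and, for given $\sigma\succ0$, $\psi\succeq0$,
\[
\cT(\sigma,h\psi)=\sigma+h\eta+o(h)\quad\text{as } h\to0+,\qquad \Tr\,\eta=\Tr(\sigma\psi).
\]
Then, with $\mathrm{sinhc}\,z:=\sinh(z)/z$,
\begin{equation}
\label{KM}
\eta=\int_0^1\sigma^\lambda\psi\sigma^{1-\lambda}\rd\lambda
=\sqrt\sigma\;\mathrm{sinhc}\big(\tfrac12\ad_{\ln\sigma}\big)(\psi)\sqrt\sigma.
\end{equation}
The TOE tilt violates {\rm(a)--(c)} for every $d\geq2$.
\end{corollary}

\begin{proof}
Let $\beta$ be the right derivative of $\ln\cT(\sigma,h\psi)$ at $h=0$. By (b), $\beta\succeq\psi$. Differentiation of the exponential gives $\eta=\int_0^1\sigma^\lambda\beta\sigma^{1-\lambda}\rd\lambda$. Hence, $\Tr(\sigma(\beta-\psi))=0$, which forces $\beta=\psi$.

In an eigenbasis of $\sigma$, both expressions in (\ref{KM}) multiply each entry of $\psi$ by the logarithmic mean of the corresponding two eigenvalues. The TOE tilt has $\eta=\frac12(\sigma\psi+\psi\sigma)$, which satisfies the trace condition but uses the arithmetic mean. These means differ for distinct eigenvalues.
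\end{proof}

The Gibbs tilt does not need faithfulness. For a singular $\sigma$, define (\ref{gibbs}) on its support, with $\psi$ compressed to that subspace. The proof of (\ref{robdisc}) is unchanged, because finiteness of $\delta_k$ confines the plant marginal of $r_k$ to the support of $\sigma_k$. For a closed plant with unitary dynamics, $\Gamma=\Tr\,\re^{\ln\rho_0+\theta\varphi}$, and equality in (\ref{robdisc}) is attained. In general, the use of (E1) at each step entails a loss.

Note also that (\ref{KM}) equals $\frac12(\sigma\Sigma+\Sigma\sigma)$ for
\[
\Sigma:=\mathrm{tanhc}\big(\tfrac12\ad_{\ln\sigma}\big)(\psi),\qquad \mathrm{tanhc}\,z:=\tanh(z)/z,
\]
an identity familiar from quantum belief propagation \cite{Ha}. Infinitesimally, the Gibbs tilt is therefore a TOE tilt with a corrected running cost. The corresponding correction in \cite{VPJ19} is a function of $\ad_\varphi$ and involves the whole past of the plant. Here, it involves only the current information state.

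\section{The Gibbs tilt of Gaussian states}
\label{sec:gauss}

We return to the OQHO. The Gaussian density operator with mean $\mu$ and real covariance matrix $P\in\cP$ has the form
\begin{equation}
\label{gamma}
\gamma(\mu,P)=\exp\big(-\tfrac12(X-\mu)^\rT G(X-\mu)-f(G)\big),\qquad
\re^{2i\Theta G}=(P+i\Theta)(P-i\Theta)^{-1}.
\end{equation}
Here, $P\mapsto G$ is a smooth bijection, with a smooth inverse, from $\cP$ onto the real positive definite matrices. The normalising function satisfies $\rd f=-\frac12\Tr(P\rd G)$. These standard facts follow from Williamson's reduction to thermal modes \cite[Chapter~12]{Ho}.

The complex Hamiltonian matrix $M:=2i\Theta G$ generates a path from $P-i\Theta$ to $P+i\Theta$, with which we associate two functions of $P$:
\begin{equation}
\label{HDelta}
F_\lambda:=\re^{\lambda M}(P-i\Theta),\qquad
H:=\int_0^1F_\lambda\rd\lambda,\qquad
\Delta:=\int_0^1F_\lambda\Pi F_{1-\lambda}\rd\lambda.
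\end{equation}

\begin{lemma}
\label{lem:tilt}
The matrices $H$, $\Delta$ are real and symmetric, with
\begin{equation}
\label{ids}
H=G^{-1},\qquad \Tr(F_1^{-1}\Delta)=\Tr(\Pi P).
\end{equation}
For a real vector $v$, let $\psi:=\frac12(SX+v)^\rT(SX+v)$ and $\zeta:=S\mu+v$. Then, for small $h>0$,
\begin{equation}
\label{logtilt}
\ln\gamma(\mu,P)+\theta h\psi=\ln\gamma(\mu^+,P^+)+\kappa,
\end{equation}
where $P^+\in\cP$ does not depend on $\mu$, $v$, and
\begin{equation}
\label{jump}
\begin{gathered}
P^+=P+\theta h\Delta+O(h^2),\qquad
\mu^+=\mu+\theta h(H+O(h))S^\rT\zeta,\\
\kappa=\tfrac{\theta h}{2}\big(|\zeta|^2+\Tr(\Pi P)\big)+O(h^2)(1+|\zeta|^2).
\end{gathered}
\end{equation}
The remainders are uniform in $\mu$, $v$ and in $P$ over compact subsets of $\cP$.
\end{lemma}

\begin{proof}
By (\ref{gamma}),
\begin{equation}
\label{key}
(\re^M-I)F_0=2i\Theta.
\end{equation}
Thus, $\re^M-I$ is nonsingular, and $H=M^{-1}(\re^M-I)F_0=G^{-1}$. Differentiating (\ref{key}) as $G$ moves in the direction $-\Pi$, we obtain
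\[
(\re^M-I)P'=\int_0^1\re^{\lambda M}\,2i\Theta\,\Pi\,\re^{(1-\lambda)M}F_0\,\rd\lambda.
\]
Substitute (\ref{key}) for $2i\Theta$ and cancel $\re^M-I$. This gives $P'=\Delta$, so that $\Delta$ is real and symmetric. The second identity in (\ref{ids}) follows from $F_{1-\lambda}F_1^{-1}F_\lambda=F_0$ and $\Tr(\Pi\Theta)=0$.

Finally, write $SX+v=S(X-\mu)+\zeta$ and put $G^+:=G-\theta h\Pi$, which is positive definite for small $h$. Completion of the square gives (\ref{logtilt}), where $P^+$ corresponds to $G^+$ and
\[
\mu^+=\mu+\theta h(G^+)^{-1}S^\rT\zeta,\qquad
\kappa=f(G^+)-f(G)+\tfrac{\theta h}2|\zeta|^2+\tfrac12(\mu^+-\mu)^\rT G^+(\mu^+-\mu).
\]
Taylor expansion in $h$ yields (\ref{jump}).
\end{proof}

\section{A robust continuous-time criterion}
\label{sec:rob}

Adding the rates in (\ref{jump}) to the quantum Kalman filter leads to
\begin{align}
\label{Pdot}
\dot P&=\sA P+P\sA^\rT+\sB\sB^\rT-LL^\rT+\theta\Delta,
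& L&:=P\sC^\rT+\sB\sD^\rT,\\
\label{dmu}
\rd\mu&=(\sA\mu+\sE U+\theta HS^\rT\zeta)\rd t+L\rd\chi,
& \rd\chi&:=\rd Y-\sC\mu\rd t,
\end{align}
with $\zeta:=S\mu+VU$ and the initial conditions $P_0$, $\mu_0$. The right-hand side of (\ref{Pdot}) is a smooth function of $P\in\cP$. In view of (\ref{PR}), the matrix $F_1=P+i\Theta$ satisfies
\[
\dot F_1=(\sA-L\sC)F_1+F_1(\sA-L\sC)^\rT+(\sB-L\sD)\Omega(\sB-L\sD)^\rT+\theta\Delta.
\]
Together with (\ref{ids}) and $\Omega\succeq0$, this gives $\partial_t\ln\det F_1\geq2\Tr(\sA-L\sC)$. Hence, $P$ stays in $\cP$ for as long as it stays bounded. In particular, (\ref{Pdot}) is solvable in $\cP$ on $[0,T]$ for $\theta=0$ and, by continuous dependence, for all small $\theta$.

Suppose (\ref{Pdot}) is solvable on $[0,T]$ and $U$ is admissible. By (\ref{shift}), the process $\xi:=\mu-x$ satisfies
\begin{equation}
\label{dxi}
\rd\xi=(\sA\xi+\theta HS^\rT\zeta)\rd t+L\rd\chi,\qquad
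\rd\chi=\rd Y^0-\sC\xi\rd t,\qquad \zeta=S\xi+v.
\end{equation}
Since $L$ is continuously differentiable, integration by parts defines $\xi$ for every continuous path $Y^0$, and $\xi$ has linear growth as in (\ref{growth}).

For any nonanticipative drift $b$ of linear growth,
\begin{equation}
\label{girs}
\exp\Big(\int_0^Tb^\rT\rd Y^0-\frac12\int_0^T|b|^2\rd t\Big)
\end{equation}
is a probability density with respect to $\bW$. This is Bene\v{s}' theorem \cite[Corollary~3.5.16]{KS}. Let $\bQ$ be the law with this density for $b=\sC\xi$, under which $\chi$ is a standard Wiener process. We define the continuous-time \emph{Gibbs criterion} by
\begin{equation}
\label{Gamma}
\Gamma_\theta(T):=\bE_{\bQ}\re^{\theta\wh\varphi},\qquad
\wh\varphi:=\frac12\int_0^T\big(|\zeta|^2+\Tr(\Pi P)\big)\rd t.
\end{equation}
As in (\ref{rec}), this is the total mass of an unnormalised information state. Its normalised part is $\gamma(\mu,P)$, and $\theta\wh\varphi$ accumulates the constants $\kappa$ of Lemma~\ref{lem:tilt}.

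\begin{theorem}
\label{th:rob}
Suppose the plant and the nominal state are as in Section~\ref{sec:OQHO}, $\theta>0$, and (\ref{Pdot}) has a solution in $\cP$ on $[0,T]$. Then, for every admissible control and every density operator $\wt\rho$,
\begin{equation}
\label{rob}
\theta\wt\bE\varphi(T)\leq\ln\Gamma_\theta(T)+\bD_T.
\end{equation}
\end{theorem}

\begin{proof}
Assume that $\bD_T$ is finite, and let $\wt\bP$ be the law of $Y^0$ in the state $\wt\rho$. Below, $c$ denotes constants which do not depend on the path or the time step.

\emph{Step 1: moments.} The nominal law of $Y^0$ is Gaussian. Fernique's theorem, (E1) and (E4) therefore give
\begin{equation}
\label{Ymom}
\wt\bE\|Y^0\|_T^2<\infty.
\end{equation}
Let $\eta$ be an entry of $X^0(t)$ or of $X^0(t)-X^0(s)$. It is affiliated with $\cM_0$ and has a Gaussian nominal distribution, for which $\bE\exp(\eta^2/(4\bE\eta^2))\leq\sqrt{2\re}<\re$. By (E1) and (E4),
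\[
\wt\bE\eta^2\leq4(1+\bD_T)\bE\eta^2.
\]
Hence, the entries of $X^0(t)\sqrt{\wt\rho}$ are continuous in $t$ in the Hilbert-Schmidt norm. The same holds for $v(t)\sqrt{\wt\rho}$ by (\ref{growth}), (\ref{Ymom}) and dominated convergence. Thus, $\wt\bE\psi(t)$ is finite and continuous.

\emph{Step 2: a splitting scheme.} Let $h:=T/\ell$ and $t_k:=kh$. Define $(\xi^h,P^h)$, starting from $(\mu_0,P_0)$, as follows. Immediately after each $t_k<T$, it makes the jump of Lemma~\ref{lem:tilt} with $v=v(t_k)$. On $(t_k,t_{k+1}]$, it follows (\ref{dxi}) and (\ref{Pdot}) with $\theta=0$.

By (\ref{jump}), this is a consistent one-step scheme for the smooth equation (\ref{Pdot}). For small $h$, the function $P^h$ therefore remains in a fixed compact subset of $\cP$ and converges uniformly to $P$. Its total variation is bounded uniformly in $h$. The gain $L^h$ likewise converges uniformly to $L$ and has uniformly bounded variation.

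Integration by parts gives $|\int_0^tL^h\rd Y^0|\leq c\|Y^0\|_t$. Approximating a continuous path uniformly by smooth ones, we see that these integrals converge to $\int_0^tL\rd Y^0$ uniformly in $t$. The jumps of $\xi^h$ form a Riemann sum for the term $\theta HS^\rT\zeta$ in (\ref{dxi}). Gronwall's inequality then yields, for every continuous path,
\begin{equation}
\label{conv}
|\xi^h(t)|\leq c(1+\|Y^0\|_t),\qquad
\sup_{t\leq T}|\xi^h(t)-\xi(t)|\to0.
\end{equation}
Consequently, the constants $\kappa_k$ produced by the jumps satisfy
\begin{equation}
\label{kconv}
\sum_{k=0}^{\ell-1}\kappa_k\to\theta\wh\varphi,\qquad
\sum_{k=0}^{\ell-1}|\kappa_k|\leq c(1+\|Y^0\|_T^2).
\end{equation}

Let $\bQ^h$ have the density (\ref{girs}) with $b=\sC\xi^h$. Linear growth of $\xi$ and Gronwall's inequality give $\bE_{\bQ}\|Y^0\|_T^2<\infty$. Hence, by Girsanov's theorem and (\ref{conv}),
\[
\bD(\bQ\|\bQ^h)=\frac12\bE_{\bQ}\int_0^T|\sC(\xi-\xi^h)|^2\rd t\to0.
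\]
By Pinsker's inequality, $\bQ^h\to\bQ$ in total variation.

\emph{Step 3: entropy balance.} Let $\nu_k$ be the state on $\cN_{t_k}$ whose record law is the restriction of $\bQ^h$ and whose conditional state is $\gamma_k:=\gamma(\xi^h(t_k),P^h(t_k))$. Let $\nu_k^+$ have the same record law and the conditional state $\gamma_k^+$ after the jump.

For a Gaussian initial state and vacuum fields, the quantum Kalman filter \cite{EB} states that the conditional state is Gaussian, with parameters given by (\ref{Pdot}), (\ref{dxi}) for $\theta=0$, and that the innovation is a standard Wiener process. Apply this on $[t_k,t_{k+1}]$, conditionally on the record up to $t_k$. Since the vacuum factorises over disjoint time intervals, it follows that
\begin{equation}
\label{restr}
(\nu_k^+\ox\upsilon|_{\cF_{t_k}})\big|_{\cM_{t_{k+1}}}=\nu_{k+1}\ox\upsilon|_{\cF_{t_{k+1}}}.
\end{equation}

Let $\delta_k$ be the relative entropy of $\wt\rho$ with respect to $\nu_k\ox\upsilon$ on $\cM_{t_k}$, so that $\delta_0=\bD_T$. Suppose $\delta_k$ is finite. By (E2) and (E3), it is a sum of three nonnegative terms. Only one of them involves $\gamma_k$, namely $\wt\bE\,\bD(r_k\|\gamma_k)$, where $r_k$ is the actual conditional state on $\cN_{t_k}$.

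By Step 1, $r_k$ almost surely has finite second moments, and hence finite entropy. We can therefore average (\ref{logtilt}) over $r_k$:
\[
\bD(r_k\|\gamma_k^+)=\bD(r_k\|\gamma_k)-\theta h\Tr(r_k\psi(t_k))+\kappa_k.
\]
All terms are $\wt\bP$-integrable. Now restrict both $\wt\rho$ and $\nu_k^+\ox\upsilon$ to $\cM_{t_{k+1}}$. By (E1) and (\ref{restr}),
\[
\delta_{k+1}\leq\delta_k-\theta h\wt\bE\psi(t_k)+\wt\bE\kappa_k.
\]
In particular, all $\delta_k$ are finite. Since $\delta_\ell\geq\bD(\wt\bP\|\bQ^h)$, summation gives
\begin{equation}
\label{sum}
\theta h\sum_{k=0}^{\ell-1}\wt\bE\psi(t_k)+\bD(\wt\bP\|\bQ^h)\leq\bD_T+\wt\bE\sum_{k=0}^{\ell-1}\kappa_k.
\end{equation}

\emph{Step 4: passage to the limit.} As $h\to0$, the first term in (\ref{sum}) tends to $\theta\wt\bE\varphi(T)$ by Step 1. The last term tends to $\theta\wt\bE\wh\varphi$ by (\ref{Ymom}), (\ref{kconv}). Lower semicontinuity of the relative entropy then gives
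\[
\theta\wt\bE\varphi(T)\leq\bD_T+\theta\wt\bE\wh\varphi-\bD(\wt\bP\|\bQ).
\]
An application of (E4) to $\theta\wh\varphi$ establishes (\ref{rob}).
\end{proof}

\section{The optimal controller}
\label{sec:opt}

Let $V^\rT V\succ0$. Minimisation of (\ref{Gamma}) is a fully observed classical problem for
\[
\rd\mu=(\wh A\mu+\wh EU)\rd t+L\rd\chi,\qquad
\wh A:=\sA+\theta H\Pi,\qquad \wh E:=\sE+\theta HS^\rT V.
\]
It can be solved by completing squares, as in \cite{BV}. The corresponding Riccati equation and gain are
\begin{equation}
\label{Qdot}
-\dot Q=\wh A^\rT Q+Q\wh A+\Pi+\theta QLL^\rT Q-K^\rT V^\rT VK,\qquad
K:=-(V^\rT V)^{-1}(\wh E^\rT Q+V^\rT S).
\end{equation}
They define a controller of order $n$,
\begin{equation}
\label{ctrl}
U=K\mu,\qquad \rd\mu=(\wh A+\wh EK-L\sC)\mu\rd t+L\rd Y,\qquad \mu(0)=\mu_0,
\end{equation}
and the quantity
\[
c_T:=\frac12\mu_0^\rT Q(0)\mu_0+\frac12\int_0^T\Tr(\Pi P+QLL^\rT)\rd t.
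\]

\begin{theorem}
\label{th:opt}
Suppose the assumptions of Theorem~\ref{th:rob} hold and $V^\rT V\succ0$.

{\rm(i)} If (\ref{Qdot}) has a solution on $[0,T]$ with $Q(T)=0$, then (\ref{ctrl}) minimises $\Gamma_\theta(T)$ over all admissible controls, and the minimum is $\re^{\theta c_T}$. For this controller and every $\wt\rho$,
\begin{equation}
\label{guar}
\wt\bE\varphi(T)\leq c_T+\bD_T/\theta.
\end{equation}

{\rm(ii)} If $P=P_0\in\cP$ and $Q\succeq0$ are constant solutions of (\ref{Pdot}), (\ref{Qdot}), then the time-invariant controller (\ref{ctrl}) satisfies (\ref{guar}) for all $T$. Moreover, every closed-loop mode which is observable from $Z$ is exponentially stable.
\end{theorem}

\begin{proof}
The control (\ref{ctrl}) is admissible, because $(\mu,x)$ then solves a linear system driven by $L\rd Y^0$. For any admissible control, put $b:=\theta L^\rT Q\mu$. By (\ref{Qdot}),
\[
\mu^\rT\dot Q\mu+2\mu^\rT Q(\wh A\mu+\wh EU)+|\zeta|^2=|V(U-K\mu)|^2-|b|^2/\theta.
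\]
Ito's formula for $\frac\theta2\mu^\rT Q\mu$ under $\bQ$ therefore gives
\begin{equation}
\label{squares}
\theta\wh\varphi+\frac\theta2\mu(T)^\rT Q(T)\mu(T)
=\theta c_T+\frac\theta2\int_0^T|V(U-K\mu)|^2\rd t+\ln\mathcal{E},
\end{equation}
where $\ln\mathcal{E}:=\int_0^Tb^\rT\rd\chi-\frac12\int_0^T|b|^2\rd t$. The product $\mathcal{E}\,\rd\bQ/\rd\bW$ has the form (\ref{girs}) with the drift $\sC\xi+b$, which is of linear growth. Hence, $\bE_{\bQ}\mathcal{E}=1$.

In case (i), it follows from (\ref{squares}) that $\Gamma_\theta(T)\geq\re^{\theta c_T}$, with equality for $U=K\mu$. In case (ii), the terminal term is nonnegative, so that $\Gamma_\theta(T)\leq\re^{\theta c_T}$ for $U=K\mu$. Theorem~\ref{th:rob} gives (\ref{guar}) in both cases.

For the stability assertion, take any vectors $a$, $\mu_0$ and the actual state $\wt\rho=\gamma(a,P)\ox\upsilon$. Then $\bD_T=\frac12(a-\mu_0)^\rT G(a-\mu_0)$, and $\wt\bE Z$ is the free response of the closed loop to the initial condition $(a,\mu_0)$. Use $\wt\bE\psi\geq\frac12|\wt\bE Z|^2$ in (\ref{guar}), multiply $(a,\mu_0)$ by $s$, divide by $s^2$, and let $s\to\infty$ and then $T\to\infty$. This yields
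\[
\int_0^\infty|\wt\bE Z(t)|^2\rd t\leq\mu_0^\rT Q\mu_0+\frac1\theta(a-\mu_0)^\rT G(a-\mu_0).
\]
Thus, every free response of $Z$ is square integrable, and so decays exponentially.
\end{proof}

At $\theta=0$, the equations (\ref{Pdot}), (\ref{Qdot}) are those of LQG control. Therefore, (i) applies on any fixed horizon for all small $\theta$. Suppose, in addition, that the algebraic LQG equations have stabilising solutions, with $P\in\cP$. The implicit function theorem then provides constant solutions for small $\theta$. They satisfy $Q\succeq0$, since $Q$ solves a Lyapunov equation with the Hurwitz matrix $\wh A+\wh EK$ and the forcing term $(S+VK)^\rT(S+VK)+\theta QLL^\rT Q$.

The earlier designs are obtained by changing the integrals in (\ref{HDelta}). Replacing $F_\lambda$ with $P$ gives the classical equations of \cite{BV}. Replacing both integrals with the averages of their integrands at $\lambda=0,1$ gives
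\begin{equation}
\label{trap}
H_{\rm TOE}=P,\qquad \Delta_{\rm TOE}=P\Pi P+\Theta\Pi\Theta.
\end{equation}
With these substitutions, (\ref{Pdot}), (\ref{Qdot}), (\ref{ctrl}) become the equations of the TOE-based controller \cite{DDJW,Y06}.

For linear controllers, the classical cost also provides a guarantee, since it dominates the QEF in view of the determinant formula of \cite{VPJ21}. That guarantee ignores the CCRs and can be much weaker. Consider an uncontrolled, unobserved mode with energy damping rate $1$, thermal occupation $\bar n_0$ and $\psi=\frac12(q^2+p^2)$, where $[q,p]=i$. For $P=(\bar n+\frac12)I_2$, the equilibrium equation for (\ref{Pdot}) and its classical counterpart are
\[
\bar n-\bar n_0=\theta\bar n(\bar n+1),\qquad
\bar n-\bar n_0=\theta(\bar n+\tfrac12)^2.
\]
If $\bD_T\leq\varepsilon T$, the guaranteed cost rate exceeds the nominal one by $\bar n-\bar n_0+\varepsilon/\theta$. As $\bar n_0\to0$, the first equation allows this excess to approach $\varepsilon$ by taking $\theta$ close to $1$. For the second, it is at least $\theta/4+\varepsilon/\theta\geq\sqrt\varepsilon$. We do not claim a general ordering between $\Gamma_\theta$ and either the classical cost or the QEF.

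\section{An instability which the time-ordered cost does not detect}
\label{sec:toe}

The failure in Corollary~\ref{cor:unique} concerns finite-level systems with time-varying costs. It takes a stronger form for time-invariant OQHOs. A constant solution of a Riccati equation is called stabilising if the linearisation of its right-hand side at that solution is Hurwitz.

\begin{theorem}
\label{th:toe}
Let $n=6$ and $\theta=1$.

{\rm(i)} There exist an uncontrolled OQHO with vacuum fields, a faithful Gaussian initial state and a constant weight $\Pi\succ0$ for which $\ln E_1(T)$ is a finite constant multiple of $T$, whereas $\bE\varphi(T)$ grows exponentially.

{\rm(ii)} There exists a plant (\ref{plant}), (\ref{PR}) with $(\sA,\sE)$ controllable, $(\sC,\sA)$ observable and $[S\ \ V]$ nonsingular, with the following property. The TOE-based equations, given by (\ref{Pdot}), (\ref{Qdot}) with (\ref{trap}), have stabilising constant solutions $P\in\cP$, $Q\succ0$. Yet the closed loop with the resulting controller (\ref{ctrl}) has an exponentially growing mode observable from $X$.
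\end{theorem}

\begin{proof}
Let $X$ consist of three positions $q_j$ followed by three momenta $p_j$, with $[q_j,p_j]=i$, and put $a_j:=(q_j+ip_j)/\sqrt2$. Take the Hamiltonian $5i(a_2^\dagger a_3-a_3^\dagger a_2)$ and the four coupling operators $\sqrt{28}\,a_3$ and $\sqrt{2g}\,a_j^\dagger$, $j=1,2,3$, where $g>0$. Then $\sA=I_2\ox(A_0+gI_3)$, and we choose $\Pi:=2I_2\ox\Pi_0$, where
\[
A_0:=\begin{bmatrix}0&0&0\\0&0&5\\0&-5&-14\end{bmatrix},\qquad
\Pi_0:=\begin{bmatrix}1&0&3\\0&2&0\\3&0&10\end{bmatrix}\succ0.
\]
Thus, $\psi=2\sum_{j,k}(\Pi_0)_{jk}a_j^\dagger a_k+13$. The first mode is an amplifier which is dynamically decoupled from the other two. Its mean occupation is at least $\re^{2gt}-1$, so that $\bE\varphi(T)$ grows exponentially.

The matrix $A_0+\Pi_0$ has the characteristic polynomial $s^3+s^2+6s+1$ and is therefore Hurwitz. Put $A_g:=A_0+\Pi_0+gI_3$. By the implicit function theorem, for small $g$, the equation
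\begin{equation}
\label{N}
A_gN+NA_g^\rT+2N\Pi_0N+2gI_3=0
\end{equation}
has a real symmetric solution $N_*=O(g)$. Fix $g>0$ so small that $A_g$ and $A_g+2N_*\Pi_0$ are Hurwitz. Reading (\ref{N}) as a Lyapunov equation shows that $N_*\succ0$. Take the zero-mean Gaussian initial state with $P_0:=I_2\ox(N_*+\frac12I_3)\in\cP$.

By the Markov property, $\bE(R_\ell^\dagger R_\ell)$ in (\ref{EXi}) is the trace of the operator obtained from $\rho_0$ by alternating the map $\sigma\mapsto\re^{h\psi/2}\sigma\re^{h\psi/2}$ with the reduced dynamics over time $h$. Both maps preserve the multiples of zero-mean Gaussian states with covariance matrices $I_2\ox(N+\frac12I_3)$.

Indeed, such a state is $\det(I_3-\tau)$ times the second quantisation of $\tau:=N(I_3+N)^{-1}$. The first map replaces this second quantisation with $\re^{13h}$ times that of $\re^{h\Pi_0}\tau\re^{h\Pi_0}$. For small $h$, it therefore adds
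\[
h(\Pi_0N+N\Pi_0+2N\Pi_0N)+O(h^2)
\quad\text{and}\quad
h(13+2\Tr(\Pi_0N))+O(h^2)
\]
to $N$ and to the logarithm of the trace, respectively. The reduced dynamics preserve the trace and give
\[
\dot N=(A_0+gI_3)N+N(A_0+gI_3)^\rT+2gI_3.
\]
The alternation is thus a consistent scheme for the differential equation whose right-hand side is the left-hand side of (\ref{N}). Since it starts at the equilibrium $N_*$, the limit in (\ref{EXi}) exists, and
\[
\ln E_1(T)=(13+2\Tr(\Pi_0N_*))T.
\]
This proves (i).

For (ii), add three channels with the coupling operators $\epsilon a_j$. Measure their outputs by heterodyne detection, which uses three further vacuum channels. Let
\[
\sE:=\epsilon I_6,\qquad
S:=\begin{bmatrix}\sqrt\Pi\\0\end{bmatrix},\qquad
V:=\begin{bmatrix}0\\I_6\end{bmatrix}.
\]
The plant matrices satisfy (\ref{PR}) and are polynomial in $\epsilon$. Also, $\sC$ is $\epsilon$ times a nonsingular matrix, and $\sB\sD^\rT=O(\epsilon)$. The plant is therefore controllable and observable for $\epsilon\neq0$.

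At $\epsilon=0$, we have $L=0$, $\wh E=0$ and $K=0$. The equilibrium equation for (\ref{Pdot}) with (\ref{trap}) is then solved by $P_0$, because it reduces to (\ref{N}). The corresponding matrix
\[
\wh A=\sA+P_0\Pi=I_2\ox(A_g+2N_*\Pi_0)
\]
is Hurwitz. The equilibrium equation for (\ref{Qdot}) becomes $\wh A^\rT Q+Q\wh A+\Pi=0$ and has a solution $Q\succ0$. The linearisations of the two equations are the Lyapunov operators of $\wh A$ and $\wh A^\rT$.

By the implicit function theorem, stabilising solutions $P\in\cP$, $Q\succ0$ persist for small $\epsilon$, with $L,K=O(\epsilon)$. As $\epsilon\to0$, the closed-loop matrix
\[
\begin{bmatrix}\sA&\sE K\\ L\sC&\wh A+\wh EK-L\sC\end{bmatrix}
\]
tends to a block diagonal matrix. Its first block has the eigenvalue $g>0$, and its second block is Hurwitz. Hence, for small $\epsilon\neq0$, the closed loop has an eigenvalue near $g$ whose eigenvector has a nonzero plant component.
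\end{proof}

By Jensen's inequality, $\ln\Xi_\vartheta(T)\geq\vartheta\bE\varphi(T)$. In example (i), the QEF therefore has an infinite growth rate for every $\vartheta>0$. No rescaling of its risk parameter makes that rate comparable with the rate of $E_1$. Theorem~\ref{th:opt}(ii) shows that the behaviour in part (ii) cannot occur for the Gibbs equations.

\section{Conclusion}
\label{sec:conc}

For faithful finite-level systems, we have characterised the homogeneous, classically consistent information state criteria which bound the additive cost under relative entropy uncertainty. They are exactly those which satisfy Jensen's inequality, and the Gibbs tilt has the least logarithm among their updates. The TOE-based criterion is not one of them, and for oscillators it can overlook an instability. For OQHOs with a faithful Gaussian initial state, the Gibbs criterion combines the guarantee with a separation principle and a controller of the plant order, provided the control weight is positive definite and the two Riccati-type equations are solvable.

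The resulting bound is a guaranteed cost, and we have not estimated its distance from the exact minimax value. Nor have we transferred the tail probability bounds of the QEF. These questions, and the use of the Gibbs tilt for coherent feedback synthesis, are left for further work.

\end{document}
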